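# Sharp Bounds on the Time-Averaged Efficiency of Two Censoring-Weighted Estimators of Counterfactual Survival Functions

Claude

*Autonomous unpublished manuscript*

**Abbreviations:** IPCW, inverse probability of censoring weighting; OW, overlap weighting; PS, propensity score

**Abstract**

Cheng et al. combined balancing weights with censoring weights in two ways. Their estimator I reweights observed failures, and their estimator II reweights subjects still at risk. We determine how much either can be improved. Our criterion is the asymptotic variance averaged over the failure distribution of the target population. We assume that it is finite and that the propensity and censoring scores are known or fitted in correct parametric models.

If failure hazards at any two covariate values differ by a factor of at most $\Gamma$, no regular estimator with an unrestricted outcome model improves on estimator I by more than the factor $1+2\Gamma$, over any horizon. This constant is sharp for overlap weights with a Weibull censoring regression. Estimator II has no such guarantee over short horizons. Over the whole curve, however, its sharp constant is smaller when $\Gamma>1$, and equals $2+\Gamma$ under proportional hazards.

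We also compare the two estimators when covariates do not predict failure, and when overlap weights are used with no treatment effect and common covariate-free censoring. In both settings their whole-curve variances are exactly equal if the censoring score is known. If it is fitted, the variance ratio of II to I lies between two explicit constants, about 0.611 and 1.810, which are sharp over all parametric censoring models.

## INTRODUCTION

Observational comparisons of survival must correct for both confounding and censoring. One approach multiplies a propensity score (PS) balancing weight [1] by an inverse probability of remaining uncensored. Cheng et al. [2] proposed two estimators of this kind, neither of which needs a model for the failure time. Their estimator I follows the weighted-average form of the Kaplan-Meier estimator [3], and their estimator II weights the subjects at risk. In their simulations estimator I was slightly more efficient. They suggested its link to Kaplan-Meier as the reason and recommended it for use with overlap weighting (OW). A second approach augments the weights with a fitted outcome model and can attain the semiparametric efficiency bound [4-6].

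Efficiency theory gives variance formulas for these estimators [4, 7], but the formulas do not show how large the differences can be. For regression with Kaplan-Meier censoring weights, Blanche et al. [8] and Overgaard [9] showed that the ranking of inverse probability of censoring weighting (IPCW) constructions depends on the censoring distribution. Chen et al. [10] classified IPCW survival estimators, including the one-sample forms of estimators I and II, and compared them by simulation with known censoring scores. Tenkorang et al. [11] showed that the efficiency bound for an OW survival estimand can be infinite. To our knowledge, no sharp bound is available for the loss of either estimator, or for the advantage of one over the other.

In this article we derive such bounds for the time-averaged asymptotic variance, assuming that it is finite and that the score models are correct. We first find the largest possible improvement on each estimator when covariate hazard ratios are bounded. We then identify two settings in which the estimators tie over the whole curve if the censoring score is known, and find how far fitting that score can separate them. Proofs are in the appendices.

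## METHODS

### *Notation and Estimands*

We observe $n$ independent copies of $(X,A,U,\delta)$, where $X$ denotes covariates, $A$ is a binary treatment, $U=T\wedge C$ is the smaller of the failure and censoring times, and $\delta=I(T\le C)$. The PS is $e(x)=P(A=1\mid X=x)$.

Fix a group $a$ and write $D=I(A=a)$ and $p(x)=P(A=a\mid X=x)$. From now on $T$ and $C$ are the potential times under $a$. Their conditional survival functions are $S(t|x)$ and the censoring score $K(t|x)=\exp\{-\Lambda(t|x)\}$. Put $g=1/K-1$.

A target population is defined by a function $h\ge0$ with $Eh(X)=1$, which is either fixed or a smooth function of the PS. Its balancing weight is $w=h/p$. Inverse probability of treatment weighting has $h=1$, and OW has $h\propto e(1-e)$. The estimand is
$$S_w(t)=E\{h(X)S(t|X)\}.$$
We write $F_w=1-S_w$, and $\Delta_w(t)$ for the difference between the two groups' curves.

The estimators of Cheng et al. are $\sum_iD_i\hat w_i\hat\xi_{j,i}/\sum_iD_i\hat w_i$ for $j=\mathrm I,\mathrm{II}$, where hats denote fitted scores and
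$$\xi_{\rm I}=1-\frac{\delta I(U\le t)}{K(U|X)},\qquad \xi_{\rm II}=\frac{I(U>t)}{K(t|X)}.$$

We assume the following throughout.

- **(A1)** Consistency, conditional exchangeability and conditionally independent censoring hold, and $0<e(X)<1$.
- **(A2)** Given $X$, both times have hazards, and the failure hazard is positive. Also $S(t|x)K(t|x)>0$ for finite $t$, $S(t|x)\to0$ as $t\to\infty$, and some censoring occurs in the target population.
- **(A3)** Each score is known, or is fitted by maximum likelihood in a correct, smooth, finite-dimensional model. Censoring is modeled separately in each group. The usual conditions for the first-order M-estimation expansion hold, including nonsingular information and differentiation under the expectation.
- **(A4)** Over the horizon considered, $E\{hw/K(t|X)\}<\infty$ for finite $t$, and the averages (1) below are finite when the censoring score is known.

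### *The Efficiency Criterion*

Let $V_{\rm I}(t)$ and $V_{\rm II}(t)$ be the asymptotic variances of the two estimators. Let $V_*(t)$ be the efficiency bound for $S_w(t)$ when the scores follow (A3) and the laws of $X$ and of $T$ given $X$ are unrestricted. By the convolution theorem [12, Theorem 25.20], no estimator that is regular in this model has asymptotic variance below $V_*(t)$. We compare
$$\bar V_j(\tau)=\int_0^\tau V_j(t)\,dF_w(t),\qquad \bar V_j=\bar V_j(\infty).\tag{1}$$
A bar has the same meaning for other functions of $t$.

This Cramér-von Mises weighting treats all quantiles of the curve equally and does not depend on the time scale. We average because pointwise ratios are unbounded even when covariates do not predict failure (Appendix 3).

### *Variance Decomposition*

Call the derivatives $b(u,x)$ of the log censoring hazard with respect to its parameters the *score directions*. For Weibull regression they span $1$, $\log u$ and $x$. Let $b_1,\dots,b_d$ be a basis of their span that is orthonormal for
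$$\langle f,b\rangle=E\Big\{p(X)\int_0^\infty f(u,X)\,b(u,X)\,S(u|X)K(u|X)\,d\Lambda(u|X)\Big\}.$$
A known censoring score corresponds to $d=0$. Set $c_{\rm I}=1$, $c_{\rm II}=0$ and
$$\zeta_{\rm I}(v)=1-v,\qquad \zeta_{\rm II}(v)=v,\qquad \zeta_*(v)=v(1-v).$$
The cost of censoring and the gain from fitting the censoring score are
$$R_j(t)=E\Big[hw\int_0^tS(u|X)\,\zeta_j\Big\{\frac{S(t|X)}{S(u|X)}\Big\}\,dg(u|X)\Big],\tag{2}$$
$$G_j(t)=\sum_{k=1}^d\Big(E\Big[h\int_0^t\{S(t|X)-c_jS(u|X)\}\,b_k(u,X)\,d\Lambda(u|X)\Big]\Big)^2.\tag{3}$$
The following lemma specializes standard theory [4, 7].

**Lemma 1.** *Let $V_0$ and $V_{0*}$ be the variance of the weighting estimator and the efficiency bound without censoring. Then*
$$V_j=V_0+R_j-G_j\quad(j=\mathrm I,\mathrm{II}),\qquad V_*=V_{0*}+R_*,$$
$$V_{0*}(t)\ge E[hw\,\zeta_*\{S(t|X)\}],\qquad 0\le V_0(t)-V_{0*}(t)\le E[hw\{S(t|X)-S_w(t)\}^2].\tag{4}$$
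*The formula for $V_j$ also holds for $\Delta_w$, with $R_j$ and $G_j$ summed over the two groups.*

## RESULTS

### *The Largest Possible Improvement*

For $\Gamma\ge1$, define
$$\kappa(\Gamma)=\max_{0\le y\le1}\frac{\mu_1(y)}{\mu_1(y)-\mu_2(y)},$$
where
$$\mu_1(y)=\frac{\Gamma-(\Gamma-1)y^{\Gamma+1}}{\Gamma+1},\qquad \mu_2(y)=\frac{\Gamma(1-y^{\Gamma+2})}{\Gamma+2}+\frac{y^{\Gamma+2}}{2\Gamma+1}.$$
We have $\kappa(1)=3$, and Appendix 2 shows that $2+\Gamma\le\kappa(\Gamma)<1+2\Gamma$ for $\Gamma>1$.

**Theorem 1.** *Assume (A1)-(A4). Suppose that, at every time, the failure hazards in group $a$ at any two covariate values differ by a factor of at most $\Gamma$. For the estimation of $S_w$:*

*(a) $\bar V_*(\tau)\ge\bar V_{\rm I}(\tau)/(1+2\Gamma)$ for every $\tau\le\infty$.*

*(b) $\bar V_*\ge\bar V_{\rm II}/\kappa(\Gamma)$. If the failure hazards are proportional across covariate values, then $\bar V_*\ge\bar V_{\rm II}/(2+\Gamma)$.*

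*(c) All three constants are sharp. Each is approached with OW, one binary covariate, a logistic PS and a Weibull censoring regression, while the censored proportion approaches any prescribed value in $(0,1)$.*

*(d) In the same family of examples, each of $\bar V_{\rm I}/\bar V_{\rm II}$ and $\bar V_{\rm II}/\bar V_{\rm I}$ can approach $\Gamma$. Over these examples and finite horizons, $\bar V_{\rm II}(\tau)/\bar V_*(\tau)$ is unbounded even when $\Gamma=1$.*

The constants do not depend on the degree of overlap, the balancing weight or the censoring mechanism. At $\Gamma=2$ they are 5 for estimator I, about 4.47 for estimator II, and 4 for estimator II under proportional hazards. Part (a) also allows a fixed end of follow-up after $\tau$, because this changes only $G_{\rm I}$, which the proof discards.

### *An Exact Tie with Known Censoring Scores*

By Theorem 1(d), prognostic covariates can favor either estimator by an arbitrarily large factor. We therefore compare the two constructions in two benchmark settings.

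- **(B1)** The estimand is $S_w$, and $S(t|x)$ does not depend on $x$. The balancing weight is arbitrary, and censoring may depend on covariates.
- **(B2)** The estimand is $\Delta_w$ under OW. Both groups have the same $S(t|x)$ and the same censoring distribution. Neither that distribution nor its models involve covariates. Confounding is arbitrary.

In (B2), the average (1) uses the common $F_w$.

**Theorem 2.** *Assume (A1)-(A4) with known censoring scores.*

*(a) Under (B1) or (B2), $\bar V_{\rm II}(\tau)-\bar V_{\rm I}(\tau)=S_w(\tau)R_{\rm I}(\tau)\ge0$ for finite $\tau$, and*
$$\bar V_{\rm I}=\bar V_{\rm II}.$$
*Under (B1), moreover, $\bar R_{\rm I}=\bar R_{\rm II}=3\bar R_*$.*

*(b) Among balancing weights with $h>0$, only OW gives $\bar V_{\rm I}=\bar V_{\rm II}$ for all the failure and censoring laws allowed in (B2).*

In these settings, what estimator I gains early in follow-up it loses exactly at later times.

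### *The Effect of Fitting the Censoring Score*

Let $y_0\approx0.40037$ be the unique positive root of
$$H(y)=\pi(1-3y^2)+6(1+y^2)\arctan y-2(1+9y^2)\arctan3y,$$
and put
$$\rho_-=\frac{1+9y_0^2}{4}\approx0.6107,\qquad \rho_+=\frac{1+y_0^2}{4y_0^2}\approx1.8096.$$

**Theorem 3.** *Assume (A1)-(A4) and either (B1) or (B2).*

*(a) For every censoring model, of any finite dimension,*
$$\rho_-\le\bar V_{\rm II}/\bar V_{\rm I}\le\rho_+.$$

*(b) Both limits are approached with exponential failure and censoring times, along sequences of censoring models that contain the Weibull model.*

*(c) If the score directions have an orthogonal basis of nonnegative functions, then $\bar V_{\rm I}\le\bar V_{\rm II}$. The inequality is strict for exponential and piecewise exponential models.*

The proof represents both gains from fitting as averages of a single function of frequency, where frequency refers to the cumulative failure hazard scale. Estimator I places more weight on low frequencies and estimator II on high frequencies. The extreme censoring models capture one frequency range and miss the other.

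## ANALYTIC EXAMPLE

Take no covariates, a unit exponential failure time, and exponential censoring with rate $\theta<2$. Omitting the common factor $1/p$, equations (2) and (3) give $\bar V_0=\bar V_{0*}=1/6$ and $\bar R_{\rm I}=\bar R_{\rm II}=3\bar R_*=\theta/(4-2\theta)$. Fitting $\theta$ gives
$$\bar G_{\rm I}=\frac{7\theta(1+\theta)}{54},\qquad \bar G_{\rm II}=\frac{4\theta(1+\theta)}{54}.$$

**Table 1.** Whole-curve variances relative to the efficiency bound.

| Censored | Either estimator, $\theta$ known | I, $\theta$ fitted | II, $\theta$ fitted | Fitted ratio II/I |
|---|---|---|---|---|
| 10% | 1.111 | 1.020 | 1.059 | 1.038 |
| 25% | 1.333 | 1.045 | 1.169 | 1.118 |
| 50% | 2.000 | 1.222 | 1.556 | 1.273 |

Cheng et al. reported pointwise ratios mostly between 1 and 1.2 at 25% censoring, and a somewhat larger advantage at 50% [2]. Their design differs from this one, so the agreement is only qualitative. In Table 1 the whole advantage comes from fitting the censoring rate.

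## DISCUSSION

Under (A1)-(A4), the prognostic strength of the covariates limits what any regular estimator can gain over estimator I without restricting the outcome model. The limit $1+2\Gamma$ holds at every horizon, which supports the recommendation of Cheng et al. when follow-up is short. Over the whole curve, estimator II has the better worst case whenever $\Gamma>1$. In the two benchmark settings, any whole-curve difference between the estimators is due entirely to fitting the censoring score.

These results have several limitations. They concern averages of pointwise asymptotic variances, and do not bound finite-sample risks. The whole-curve statements require unlimited follow-up. Theorem 1 concerns each survival curve separately and requires finite $\Gamma$, which excludes a Cox model with Gaussian covariates such as the one simulated in [2]. Trimming at an estimated PS is not covered. Finally, the constants in Theorem 3 are sharp over all parametric censoring models, and we have not determined the range for the Weibull model alone.

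## APPENDIX 1: PROOF OF LEMMA 1

Fix $t$, and write $Y=I(T>t)$ and $S_t=S(t|X)$. Given $X$, $T$ and $A=a$, the process $M(u)=I(U\le u,\delta=0)-\Lambda(U\wedge u|X)$ is a martingale. Direct integration gives
$$Z:=\int_0^t\frac{dM(u)}{K(u|X)}=1-\frac{I(C\ge T\wedge t)}{K(T\wedge t|X)},\qquad \xi_j=Y-(Y-c_j)Z$$
almost surely.

Put $W_j=Dw(Y-c_j)Z$ and $L(b)=D\int b\,dM$. The latter is the censoring likelihood score in direction $b$. Both have mean zero given $(X,A,T)$. The martingale isometry gives $E\{L(f)L(b)\}=\langle f,b\rangle$ and
$$EW_j^2=E\{hw(Y-c_j)^2g(T\wedge t|X)\}=R_j(t),$$
$$E\{W_jL(b)\}=E\Big\{h(Y-c_j)\int_0^{T\wedge t}b\,d\Lambda\Big\}.\tag{5}$$
The right side of (5) is the expectation in (3). It is also the derivative of $E(Dw\xi_j)$ when the censoring score used in $\xi_j$ moves in direction $b$. The M-estimation expansion therefore has influence function
$$\varphi_0-W_j+\sum_kE\{W_jL(b_k)\}L(b_k),$$
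where $\varphi_0(X,A,T)$ is the influence function without censoring. Its variance is $V_0+R_j-G_j$. The censoring terms of different groups have product zero, which gives the statement for $\Delta_w$.

Let $s_\beta$ be the PS likelihood score, $\mathcal I_\beta$ its information, and $\Pi$ the projection on its span. Put
$$\chi=E\{(S_t-S_w)\partial_\beta h\}^{\top}\mathcal I_\beta^{-1}s_\beta.$$
If the PS is known, set $\Pi=0$ and $\chi=0$. Differentiating $w=h/p$ and using $E(Ds_\beta|X)=\partial_\beta p$, we obtain
$$\varphi_0=Dw(Y-S_t)+h(S_t-S_w)+\chi+(1-\Pi)\{(D/p-1)h(S_t-S_w)\}.\tag{6}$$
These four terms are orthogonal.

Let $M_T$ be the observed failure martingale. The efficient influence function is
$$-DwS_t\int_0^t\frac{dM_T(u)}{S(u|X)K(u|X)}+h(S_t-S_w)+\chi.\tag{7}$$
Indeed, its terms lie in the tangent spaces of the failure law, the covariate law and the PS. These spaces are orthogonal to each other and to the censoring scores, and each term represents the corresponding derivative of $S_w(t)$. For the first term, let $\Lambda_T$ be the cumulative failure hazard. Multiplying the failure hazard by $1+\epsilon f$ has score $D\int f\,dM_T$ and changes $S_w(t)$ at rate $-E(hS_t\int_0^tf\,d\Lambda_T)$. This is the covariance of that score with the first term.

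The variance of the first term in (7) is
$$E\Big[hwS_t^2\int_0^t\{1+g(u|X)\}\,d\{1/S(u|X)\}\Big]=E\{hwS_t(1-S_t)\}+R_*(t),$$
by Fubini's theorem. Hence $V_*=V_{0*}+R_*$, where $V_{0*}$ is the variance of the first three terms of (6). The fourth term has variance at most $E\{hw(S_t-S_w)^2\}$. This proves (4). ∎

## APPENDIX 2: PROOF OF THEOREM 1(a) AND (b)

Call a distribution function $\Phi$ on $[0,1]$ *admissible* if
$$(v/v')^{\Gamma}\le\Phi(v)/\Phi(v')\le(v/v')^{1/\Gamma}\qquad(0<v\le v'\le1).\tag{8}$$
Such a function is locally Lipschitz on $(0,1]$. It satisfies $\Phi(v)\ge v^\Gamma$ and, almost everywhere, $\Phi(v)\le\Gamma v\Phi'(v)$. For $0\le y\le1$, the function
$$\Phi_y(v)=\max\{v^\Gamma,\;y^{\Gamma-1/\Gamma}v^{1/\Gamma}\}$$
is admissible, and its first two moments are $\mu_1(y)$ and $\mu_2(y)$. When $\Gamma=1$, read $\Phi_y(v)=v$.

**Lemma 2.** *Let $\Phi$ be admissible and $0\le z<1$.*

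*(i) Both $\int_z^1(1-v)^2d\Phi$ and $\int_z^1\{v-\Phi(v)\}^2d\Phi$ are at most $2\Gamma\int_z^1\zeta_*\,d\Phi$.*

*(ii) $\int_0^1v\,d\Phi\le\kappa(\Gamma)\int_0^1\zeta_*\,d\Phi$.*

*(iii) $\int_0^1[\zeta_*(v)+\{v-\Phi(v)\}^2]\,d\Phi\le1/3$.*

*Proof.* (i) We integrate by parts, as in Hardy's inequality [13]. For $f(v)=1-v$ or $f(v)=v-\Phi(v)$, and $z>0$,
$$\int_z^1f^2\,d\Phi=\int_z^1-(f^2)'(v)\,\{\Phi(v)-\Phi(z)\}\,dv.$$
It suffices to bound the last integrand by $2\Gamma v(1-v)\Phi'(v)$.

For $f=1-v$, this follows from $\Phi\le\Gamma v\Phi'$. For $f=v-\Phi$, we have $-(f^2)'=2(\Phi-v)(1-\Phi')$. Where $\Phi\ge v$, this is at most $2(1-v)$, and the same bound applies. Where $\Phi<v$, it is at most
$$2(v-v^\Gamma)\Phi'\le2(\Gamma-1)(1-v)\Phi',$$
and $\Phi(v)-\Phi(z)\le v$. The case $z=0$ follows by monotone convergence.

(ii) The case $\Gamma=1$ is immediate. Otherwise let $k=1-1/\kappa(\Gamma)$. By (8) we can choose $y\in[k/2,1]$ with $\Phi_y(k/2)=\Phi(k/2)$. Again by (8), $\Phi\le\Phi_y$ to the left of $k/2$ and $\Phi\ge\Phi_y$ to the right. Therefore
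$$\int(v^2-kv)\,d\Phi=1-k-\int_0^1(2v-k)\Phi\,dv\le1-k-\int_0^1(2v-k)\Phi_y\,dv=\mu_2(y)-k\mu_1(y).$$
The last expression is nonpositive by the definition of $\kappa$. Rearranging gives (ii).

(iii) The integrand equals $\Phi^2+v(1-2\Phi)$, whose integral is $1/3-\int_0^1\Phi(1-\Phi)\,dv$. ∎

For each $(x,u)$, define $\Phi_{x,u}$ by
$$\Phi_{x,u}\{S(t|x)/S(u|x)\}=S_w(t)/S_w(u),\qquad t\ge u.$$
For $t<t'$, the ratio $S_w(t')/S_w(t)$ is an average of the ratios $S(t'|x')/S(t|x')$. Each of these lies between the powers $\Gamma$ and $1/\Gamma$ of $S(t'|x)/S(t|x)$. Thus $\Phi_{x,u}$ is admissible. By Fubini's theorem,
$$\bar R_j(\tau)=E\Big[hw\int_0^\tau S(u|X)S_w(u)\Big\{\int_{S(\tau|X)/S(u|X)}^1\zeta_j\,d\Phi_{X,u}\Big\}dg(u|X)\Big].\tag{9}$$

*Part (a).* Since $\zeta_{\rm I}=\zeta_*+(1-v)^2$, Lemma 2(i) and (9) give $\bar R_{\rm I}(\tau)\le(1+2\Gamma)\bar R_*(\tau)$. The second inequality of Lemma 2(i), applied to $\Phi_{X,0}$ in (4), gives $\bar V_0(\tau)\le(1+2\Gamma)\bar V_{0*}(\tau)$. Add these bounds and use $G_{\rm I}\ge0$.

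*Part (b).* Suppose that a constant $B\ge2+\Gamma$ satisfies $\int v\,d\Phi\le B\int\zeta_*\,d\Phi$ for every $\Phi=\Phi_{x,u}$. Then $\bar R_{\rm II}\le B\bar R_*$ by (9). Also
$$1=\int(\zeta_{\rm I}+\zeta_{\rm II})\,d\Phi\le(1+2\Gamma+B)\int\zeta_*\,d\Phi\le3B\int\zeta_*\,d\Phi.$$
By Lemma 2(iii), $\int(v-\Phi)^2d\Phi\le(B-1)\int\zeta_*\,d\Phi$. So (4) gives $\bar V_0\le B\bar V_{0*}$, and hence $\bar V_{\rm II}\le B\bar V_*$.

Taking $y=0$ shows that $\kappa(\Gamma)\ge2+\Gamma$, so Lemma 2(ii) allows $B=\kappa(\Gamma)$. Under proportional hazards, $\Phi_{x,u}$ is a mixture of the distribution functions $v^r$ with $1/\Gamma\le r\le\Gamma$. For $v^r$, the ratio $\int v\,d\Phi/\int\zeta_*\,d\Phi$ equals $2+r$. We may then take $B=2+\Gamma$. ∎

*Comparison of the constants.* Algebra gives $2\Gamma\mu_1(y)-(1+2\Gamma)\mu_2(y)=(\Gamma-1)f(y)$, where
$$f(y)=\frac1{\Gamma+1}-2\int_y^1v^\Gamma\{(\Gamma+1)v-\Gamma\}\,dv>\frac1{\Gamma+1}-2\int_{\Gamma/(\Gamma+1)}^1\{(\Gamma+1)v-\Gamma\}\,dv=0.$$
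Thus $\kappa(\Gamma)<1+2\Gamma$ for $\Gamma>1$.

## APPENDIX 3: PROOF OF THEOREM 1(c) AND (d)

Let $X$ be binary with $P(X=1)=\epsilon$. Fix $e(0),e(1)\in(0,1)$, fit a logistic PS, and use OW. Choose $\Psi=\Phi_y$ and $\gamma\ge2$, and set
$$S(t|1)=\exp(-t^\gamma),\qquad S(t|0)=\Psi\{S(t|1)\}.$$
The hazard ratio is always $\Gamma$ or $1/\Gamma$. Censoring is exponential, with a fixed rate $\theta_0$ when $X=0$ and rate $\theta\ge\max(1,\theta_0)$ when $X=1$. It is fitted by Weibull regression.

Assumptions (A1)-(A4) hold. In particular, the censoring log likelihood is concave in the coefficients of $b=(1,\log u,x)^\top$, and its derivatives have integrable envelopes near the truth.

Define $\tau$ by $S(\tau|1)=z\in[0,1)$. Constants below do not depend on $\gamma$ or $\theta$. We have $S_w(t)=\Psi_\epsilon\{S(t|1)\}$, where
$$\Psi_\epsilon(v)=\{1-\epsilon h(1)\}\Psi(v)+\epsilon h(1)v.$$
The contribution of $X=1$ to $\bar R_j(\tau)$ is
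$$\epsilon h(1)w(1)\int_0^\tau S(u|1)\Big[\int_z^{S(u|1)}\zeta_j\{v/S(u|1)\}\,d\Psi_\epsilon(v)\Big]\theta e^{\theta u}\,du.$$
As $\gamma\to\infty$, $S(u|1)\to I(u<1)$ for $u\ne1$. Since $S(u|x)\le\exp\{(1-u^2)/\Gamma\}$, dominated convergence gives the limit
$$\epsilon h(1)w(1)(e^\theta-1)\int_z^1\zeta_j\,d\Psi_\epsilon.\tag{10}$$
The contribution of $X=0$ and the terms $\bar V_0$ and $\bar V_{0*}$ are bounded by constants.

It remains to bound the gain from fitting. In the basis $b$, the vector of covariances (5) has norm $O(\theta)$, uniformly in $t$. To bound the information from below, keep only $u\le1$ for $X=0$ and $u\le1/\theta$ for $X=1$. For $\alpha\in\mathbb R^3$, this gives
$$\begin{aligned}\langle\alpha^\top b,\alpha^\top b\rangle&\ge c\int_0^1\big\{(\alpha_0+\alpha_1\log u)^2+(\alpha_0+\alpha_2-\alpha_1\log\theta+\alpha_1\log u)^2\big\}\,du\\&\ge c'|\alpha|^2/(1+\log\theta)^2,\end{aligned}$$
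with $c,c'>0$. Hence $G_j(t)=O\{\theta^2(1+\log\theta)^2\}$, which is negligible beside (10).

Let $\gamma\to\infty$, then $\theta\to\infty$, then $\epsilon\to0$. The censored proportion tends to $1-e^{-\theta_0}$, and
$$\bar V_{\rm I}(\tau):\bar V_{\rm II}(\tau):\bar V_*(\tau)\;\longrightarrow\;\int_z^1(1-v)\,d\Psi:\int_z^1v\,d\Psi:\int_z^1v(1-v)\,d\Psi.$$
With $z=0$, three choices of $\Psi$ give the stated constants:

- For $\Psi=v^{1/\Gamma}$, $\bar V_{\rm I}/\bar V_*\to1+2\Gamma$ and $\bar V_{\rm I}/\bar V_{\rm II}\to\Gamma$.
- For $\Psi=v^{\Gamma}$, $\bar V_{\rm II}/\bar V_*\to2+\Gamma$ and $\bar V_{\rm II}/\bar V_{\rm I}\to\Gamma$.
- For $\Psi=\Phi_y$ with the maximizing $y$, $\bar V_{\rm II}/\bar V_*\to\kappa(\Gamma)$.

The first two are Weibull proportional hazards models. With $\Gamma=1$ and $z\uparrow1$, the limit of $\bar V_{\rm II}(\tau)/\bar V_*(\tau)$ diverges. ∎

For $\Gamma=1$ and $0<z<1$, the same argument without the integral over $t$ gives $V_{\rm I}(\tau):V_{\rm II}(\tau):V_*(\tau)\to(1-z):z:z(1-z)$. So neither estimator has a pointwise bound that depends only on $\Gamma$.

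## APPENDIX 4: PROOF OF THEOREM 2

*Part (a).* Under (B1), put $\tilde g(u)=E\{hw\,g(u|X)\}$. Under (B2), the sum of $hw$ over the groups is $h\eta$, where $\eta=h/\{e(1-e)\}$. This ratio is constant for OW, and we put $\tilde g=\eta g$. In both cases (2) becomes
$$R_{\rm I}(t)=\int_0^t\{S_w(u)-S_w(t)\}\,d\tilde g(u),\qquad R_{\rm II}(t)=\int_0^tS_w(t)\,d\tilde g(u).$$
The finite-horizon identity follows from
$$\int_u^\tau\{2S_w(t)-S_w(u)\}\,dF_w(t)=S_w(\tau)\{S_w(u)-S_w(\tau)\}.$$
Integrating each $R_j$ over the whole curve gives
$$\bar R_{\rm I}=\bar R_{\rm II}=N/2,\qquad N:=\int_0^\infty S_w(u)^2\,d\tilde g(u)\in(0,\infty).\tag{11}$$
Under (B1), $\Phi_{x,u}(v)=v$, so (9) gives $\bar R_*=N/6$.

*Part (b).* Take any $h>0$, and let $(X,T)$ and $(X',T')$ be independent draws from its target population. From the expression for $EW_j^2$ in Appendix 1, after exchanging the two draws in the term for estimator II,
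$$\bar V_{\rm I}-\bar V_{\rm II}=E[\{\eta(X)-\eta(X')\}I(T<T')g(T)].$$
If $\eta$ is not almost surely constant, choose $c$ with $0<P\{\eta(X)>c\}<1$. Let censoring be unit exponential, and let failure be exponential with rate $r=1+I\{\eta(X)>c\}$. Symmetrizing gives
$$\bar V_{\rm I}-\bar V_{\rm II}=\frac12E\Big[\frac{\{\eta(X)-\eta(X')\}(r-r')}{(r+r')(r+r'-1)}\Big]>0.$$
So a tie for all laws forces $h\propto e(1-e)$. ∎

## APPENDIX 5: PROOF OF THEOREM 3

### *A spectral formula for the gain*

Put $s(u)=-\log S_w(u)$ and $\nu_k(du)=E\{h\,b_k(u,X)\,d\Lambda(u|X)\}$. Under (B2), sums over $k$ run over both groups. In either setting, (3) becomes
$$G_j(t)=\sum_k\Big[\int_0^t\{S_w(t)-c_jS_w(u)\}\,\nu_k(du)\Big]^2.$$
Expand the square and integrate over $t\ge\max(u,u')$, using $S_w(t)$ as the variable of integration. This gives
$$\bar G_j=\frac13\sum_k\iint\{S_w(u)S_w(u')\}^{3/2}\,r_j\{s(u)-s(u')\}\,\nu_k(du)\,\nu_k(du'),\tag{12}$$
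where
$$r_{\rm I}(s)=\tfrac32e^{-|s|/2}-\tfrac12e^{-3|s|/2},\qquad r_{\rm II}(s)=e^{-3|s|/2}.$$
These are the characteristic functions of the probability densities
$$\sigma_{\rm II}(\omega)=\frac{3}{2\pi(9/4+\omega^2)},\qquad \sigma_{\rm I}(\omega)=\frac{\sigma_{\rm II}(\omega)}{1/4+\omega^2}.$$

Define $\psi_\omega(u,x)=w(x)S_w(u)^{1/2}e^{i\omega s(u)}/K(u|x)$. Under (B1) or (B2),
$$\langle\psi_\omega,b_k\rangle=\int S_w(u)^{3/2}e^{i\omega s(u)}\,\nu_k(du),$$
$$\|\psi_\omega\|^2=E\Big\{hw\int S(u|X)S_w(u)\,dg(u|X)\Big\}=N,$$
where the squared norm is summed over groups under (B2). The same identities with $|b_k|$ give $\int S_w^{3/2}\,d|\nu_k|\le N^{1/2}$, which justifies the changes in the order of integration.

By Bessel's inequality,
$$Q(\omega):=N^{-1}\sum_k|\langle\psi_\omega,b_k\rangle|^2\in[0,1].$$
Equation (12) now reads $\bar G_j=(N/3)\int\sigma_jQ\,d\omega$. Together with (11), this gives
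$$\bar V_j=\bar V_0+\frac N6\,\mathcal L_j(1-Q),\qquad \mathcal L_j(q):=1+2\int\sigma_j\,q\,d\omega.\tag{13}$$

### *Part (a)*

We have $H(0)=\pi$, $H(y)\to-\infty$, and $H'(y)=6y(2\arctan y-6\arctan3y-\pi)<0$ for $y>0$. So $y_0$ is well defined. Write $a_1=\arctan y_0$ and $a_3=\arctan3y_0$.

We optimize over $0\le q\le1$ as in the Neyman-Pearson lemma, using
$$\sigma_{\rm II}-\rho\,\sigma_{\rm I}=(1/4+\omega^2-\rho)\,\sigma_{\rm I}.$$
The functional $\mathcal L_{\rm II}-\rho_+\mathcal L_{\rm I}$ is largest at $q_+=I\{|\omega|>1/(2y_0)\}$. There
$$\pi\mathcal L_{\rm II}=\pi+4a_3,\qquad \pi\mathcal L_{\rm I}=\pi+6a_1-2a_3,$$
so its maximum is $-H(y_0)/(4\pi y_0^2)=0$.

Similarly, $\mathcal L_{\rm II}-\rho_-\mathcal L_{\rm I}$ is smallest at $q_-=I(|\omega|<3y_0/2)$. There
$$\pi\mathcal L_{\rm II}=\pi+4a_1,\qquad \pi\mathcal L_{\rm I}=\pi+6a_3-2a_1,$$
so its minimum is $3H(y_0)/(4\pi)=0$.

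Hence $\rho_-\le\mathcal L_{\rm II}/\mathcal L_{\rm I}\le\rho_+$, with equality at $q_-$ and $q_+$ respectively. Since $\rho_-<1<\rho_+$, adding $\bar V_0\ge0$ in (13) preserves both bounds.

### *Part (b)*

Take no covariates and $e=1/2$. In both groups, let failure be exponential with rate 1 and censoring exponential with rate $\theta=2-2\epsilon$, and fit the same censoring model. This example satisfies both (B1) and (B2). As $\epsilon\downarrow0$, $\bar V_0$ is fixed and $N\to\infty$. By (13), it suffices to make $\mathcal L_j(1-Q)$ approach $\mathcal L_j(q_\pm)$ for both $j$.

Multiplication by $(\theta/2)^{1/2}e^{-(1+\theta)u/2}$ is an isometry from each group's inner product space onto $L^2(0,\infty)$. It maps the normalized $\psi_\omega$ to
$$f_\omega(u)=(2\epsilon)^{1/2}e^{-\epsilon u+i\omega u}.$$
Thus $Q(\omega)$ is the squared norm of the projection of $f_\omega$ on the span of the images of the score directions.

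Let $\Omega$ be a bounded, symmetric, finite union of intervals. Divide the time axis into blocks of length $\ell$. On each of the first $J=\lceil\epsilon^{-2}\rceil$ blocks, take the sine and cosine basis functions with frequencies $2\pi k/\ell\in\Omega$, set to zero outside that block.

Let $b$ be the vector of their preimages under the isometry, and model the censoring hazard as $\theta\exp\{\alpha^\top b(u)\}$. The truth is $\alpha=0$. The components of $b$ are bounded and linearly independent and the log likelihood is concave, so (A3) holds.

The projection captures the same fraction of the squared norm of $f_\omega$ on each of the $J$ blocks. These blocks together carry squared norm $1-e^{-2\epsilon\ell J}\to1$. Hence, as $\epsilon\downarrow0$,
$$Q(\omega)\to\sum_{k:\,2\pi k/\ell\in\Omega}\frac{\sin^2(\ell\omega/2-\pi k)}{(\ell\omega/2-\pi k)^2}.$$
The sum over all integers $k$ is 1 by Parseval's identity. For fixed $c>0$, the terms with $|\omega-2\pi k/\ell|>c$ total $O(1/\ell)$. So, as $\ell\to\infty$, the displayed limit tends to $I(\omega\in\Omega)$ off the boundary of $\Omega$.

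By dominated convergence, $\Omega=\{|\omega|\le1/(2y_0)\}$ gives the ratio $\rho_+$ in the limit. Taking $\Omega=\{3y_0/2\le|\omega|\le m\}$ and then $m\to\infty$ gives $\rho_-$.

Finally, add the Weibull directions $1$ and $\log u$ to the model. This adds at most two orthonormal vectors. For the image $f$ of each, Plancherel's theorem gives
$$\int\Big|\int_0^\infty f_\omega(u)f(u)\,du\Big|^2d\omega=4\pi\epsilon\int_0^\infty e^{-2\epsilon u}f(u)^2\,du\le4\pi\epsilon.$$
The densities $\sigma_j$ are bounded, so the limits are unchanged.

### *Part (c)*

If every $b_k$ is nonnegative, so is every $\nu_k$. For $s\ne0$,
$$r_{\rm I}(s)-r_{\rm II}(s)=\tfrac32\big(e^{-|s|/2}-e^{-3|s|/2}\big)>0.$$
Equation (12) therefore gives $\bar G_{\rm I}\ge\bar G_{\rm II}$. This step is a form of the reversed Hardy inequality for monotone functions [14].

The measures $\nu_k$ have no atoms, so the inequality is strict if one of them is nonzero. In a piecewise exponential model the score directions are the indicators of a finite partition. Some $\nu_k$ is then nonzero, because censoring occurs in the target population. ∎

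## REFERENCES

1. Li, F., K.L. Morgan, and A.M. Zaslavsky, *Balancing covariates via propensity score weighting.* Journal of the American Statistical Association, 2018. **113**: p. 390-400.
2. Cheng, C., F. Li, L.E. Thomas, and F. Li, *Addressing extreme propensity scores in estimating counterfactual survival functions via the overlap weights.* American Journal of Epidemiology, 2022. **191**: p. 1140-1151.
3. Satten, G.A. and S. Datta, *The Kaplan-Meier estimator as an inverse-probability-of-censoring weighted average.* The American Statistician, 2001. **55**: p. 207-210.
4. Robins, J.M. and A. Rotnitzky, *Recovery of information and adjustment for dependent censoring using surrogate markers.* In AIDS Epidemiology, 1992: p. 297-331.
5. Bai, X., A.A. Tsiatis, and S.M. O'Brien, *Doubly-robust estimators of treatment-specific survival distributions in observational studies with stratified sampling.* Biometrics, 2013. **69**: p. 830-839.
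6. Westling, T., A. Luedtke, P.B. Gilbert, and M. Carone, *Inference for treatment-specific survival curves using machine learning.* arXiv:2106.06602.
7. Tsiatis, A.A., *Semiparametric Theory and Missing Data.* New York: Springer; 2006.
8. Blanche, P.F., A. Holt, and T. Scheike, *On logistic regression with right censored data, with or without competing risks, and its use for estimating treatment effects.* Lifetime Data Analysis, 2023. **29**: p. 441-482.
9. Overgaard, M., *A comparison of Kaplan-Meier-based inverse probability of censoring weighted regression methods.* arXiv:2412.07495.
10. Chen, R., et al., *Weighting scheme and construction in IPCW survival estimation.* 2026. arXiv:2610.38102.
11. Tenkorang, N., E. Duah, and B. Nyarko, *Limited follow up overlap in causal survival analysis: censoring-adjusted weighting for restricted mean survival time.* 2026. arXiv:2611.19743.
12. van der Vaart, A.W., *Asymptotic Statistics.* Cambridge: Cambridge University Press; 1998.
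13. Hardy, G.H., J.E. Littlewood, and G. Pólya, *Inequalities.* 2nd ed. Cambridge: Cambridge University Press; 1952.
14. Renaud, P.F., *A reversed Hardy inequality.* Bulletin of the Australian Mathematical Society, 1986. **34**: p. 225-232.
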